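# The surface area of semi-discrete optimal transport partitions with random targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order of the total interface area when the unit cube in $\mathbb R^d$ is optimally divided among $n$ uniform random targets. For the Euclidean ground cost and $d\ge3$, the order is $n^{1/d}$. In the plane, for every $p$-norm with $p\in(1,\infty)$, the interface length is comparable to $n$ times the Wasserstein distance, so its order is $\sqrt{n\log n}$. As a count of boundary boxes on fine grids, the storage law extrapolated by Dieci and Walsh is therefore correct for $d\ge3$ and too small for $d=2$. The logarithm disappears for the squared Euclidean cost, and the comparison with the Wasserstein distance fails for worst-case targets.

## 1. Introduction

A semi-discrete transport problem divides a region among finitely many target points. The boundary method of Dieci and Walsh [1] computes this division by keeping only the grid boxes along the interfaces, so its memory use is governed by the interface area. From experiments with $n$ random targets and grids of width $1/W$, they extrapolated a storage requirement of $\mathcal O(W^{d-1}n^{1/d})$ [1, §4.5]. In their analysis, the area enters as an unspecified finite constant. In this work we ask how large it is.

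There are three obstacles:

- (a) Each cell depends on all of the targets, through the mass constraints.
- (b) For a norm cost, a cell can have long thin spikes, which add boundary while contributing almost no transport cost.
- (c) A norm is linear along rays, so regularity estimates for strictly convex costs do not apply.

We address these by showing that a spike forces the neighboring cells to be long, and that random targets cannot pack many spikes into the same few places.

### 1.1. Semi-discrete problem with random targets

Let $A=[0,1]^d$, with $d\ge2$. Let $n\ge2$ and fix $\kappa\ge1$. We use the following conditions.

> 1. $\mu$ is a probability measure on $A$ with density between $1/\kappa$ and $\kappa$.
> 2. $\nu=\sum_{i=1}^n\nu_i\delta_{y_i}$ is a probability measure, the targets $y_i\in A$ are distinct, and $1/(\kappa n)\le\nu_i\le\kappa/n$.
> 3. The ground cost is $\|x-y\|$, where $\|\cdot\|$ is the $p$-norm, $p\in(1,\infty)$, and either $d=2$ or $p=2$.
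> 4. The targets are independent random points, and $\sum_i\mathbb P(y_i\in S)\le\kappa n|S|$ for all Borel sets $S$.

Here $|S|$ is Lebesgue measure, and $W_1$ will denote the optimal transport cost from $\mu$ to $\nu$. In the *uniform problem*, $\mu$ is Lebesgue measure, $\nu_i=1/n$, and each target is uniformly distributed on $A$.

Positive constants $c,C$ depend only on $d,p,\kappa$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

### 1.2. Shifts, cells, and the boundary set

We follow the notation of [1]. Given real *shifts* $a_1,\dots,a_n$, put
$$F(x)=\max_i\{a_i-\|x-y_i\|\},\qquad A_i=\{x\in A: F(x)=a_i-\|x-y_i\|\}.$$
The *boundary set* is $B=\bigcup_{i<j}(A_i\cap A_j)$. The *strict interiors* $\mathring A_i=A_i\setminus B$ are disjoint and relatively open in $A$.

We use the following standard facts [1, 2, 3]. For any shifts, $|B|=0$, and sending each $A_i$ to $y_i$ is the almost everywhere unique optimal map from $\mu$ to $\sum_i\mu(A_i)\delta_{y_i}$. There are shifts with $\mu(A_i)=\nu_i$ for all $i$, and we always take such shifts. The optimal map determines $\nabla F$ almost everywhere in $A$, so it determines $B$.

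Our objects are the surface area $\mathcal H^{d-1}(B)$ and the *radii*
$$r_i=\max_{x\in A_i}\|x-y_i\|.$$

### 1.3. Earlier work

The cost of the uniform problem is well understood. It satisfies
$$\mathbb E W_1\asymp\sqrt{\frac{\log n}{n}}\quad(d=2),\qquad \mathbb E W_1\asymp n^{-1/d}\quad(d\ge3).\tag{1.1}$$
The planar case is the theorem of Ajtai, Komlós and Tusnády [4]; see [5] for proofs in all dimensions. (The version with two Euclidean samples gives (1.1) by Jensen's inequality, the triangle inequality, and equivalence of norms.) Recent preprints identify the planar Euclidean constant on the torus [6] and on the square [7]. These results concern the mean displacement, which does not by itself bound the radii or the area.

Huesmann and Sturm [8] constructed optimal allocations to a Poisson process and noted that the Euclidean cost produces a Johnson–Mehl diagram. Dieci and Omarov [3] proved that the cells are star-shaped for norm costs. Mean surface areas are known for Johnson–Mehl tessellations generated by a Poisson process of sites and weights [9], but such weights do not enforce mass constraints. Goldman, Koch and Trevisan [10] control all displacement moments, up to logarithms, for $d\ge3$ and powers of the distance with exponent at least two. We know of no earlier determination of the order of $\mathcal H^{d-1}(B)$ or of the mean radius.

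Our proof borrows several ideas. The directions of long transport rays vary in a Lipschitz manner [11], and Lemma 3.6 adapts that estimate to a short ray beside a long one. The principle that one long displacement forces nearby mass to move underlies the $L^\infty$ estimate of [12] for strictly convex costs. We count crossings of lines with Davenport–Schinzel sequences [13], and our union bounds are of the kind used for greedy lattice animals [14].

## 2. Boundary area and the Wasserstein distance

Our main result, Theorem 3.13, says that under Conditions 1–4, with high probability,
$$\frac1n\sum_i r_i\asymp W_1\qquad\text{and}\qquad \mathcal H^{d-1}(B)\le Cn^{2/d}W_1.$$
In the plane there is a matching lower bound. For the uniform problem, Theorems 4.1 and 4.3 give the following orders for $\mathcal H^{d-1}(B)$.

| Ground cost | $d=2$ | $d\ge3$ |
|---|---|---|
| $2$-norm | $\sqrt{n\log n}$ | $n^{1/d}$ |
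| other $p$-norms, $1<p<\infty$ | $\sqrt{n\log n}$ | not treated |
| squared $2$-norm | $\sqrt n$ | $n^{1/d}$ |

The proof follows one principle:

> Charge a long spike to the transport cost of the cells beside it.

To see how this works, take the Euclidean plane, in units where each cell has area one. Suppose some cell reaches a distance of order $\ell$ from its target. A transport segment of length $L$, at distance $h$ from the middle of that spike, can move sideways by only about $h\sqrt{L/\ell}$. A nearby cell needs $Lh\sqrt{L/\ell}\gtrsim1$ to hold its mass. A tube of area $N=\ell h$ around the spike therefore accounts for a cost of at least about $\ell N^{1/3}$.

Thus the Wasserstein distance limits the number of tubes containing spikes, at every width. The gain $N^{1/3}$ lets us sum over the widths. Randomness then bounds the number of cells that share these tubes.

## 3. Mathematical support

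We first reduce the area of $B$ to the projections of the cells. We then study the tubes, discretize them, and count the targets they contain. Sections 3.1–3.3 are deterministic and assume only Conditions 1–3.

### 3.1. The boundary set and projections of cells

For $i\ne j$, let
$$g_{ij}(x)=\|x-y_i\|-\|x-y_j\|,\qquad \Gamma_{ij}=\{x\in\mathbb R^d:g_{ij}(x)=a_i-a_j\}.$$
Then $A_i\cap A_j\subseteq\Gamma_{ij}$. The first lemma is essentially contained in [1, 3].

**Lemma 3.1.** *For $i\ne j$, we have $|a_i-a_j|<\|y_i-y_j\|$, and $\Gamma_{ij}$ is a $C^1$ hypersurface. Moreover, $y_i\in\mathring A_i$, and $[y_i,x)\subseteq\mathring A_i$ for every $x\in A_i$.*

*Proof.* If $a_i-a_j\ge\|y_i-y_j\|$, the triangle inequality gives $A_j\subseteq A_i$. This contradicts $\mu(B)=0<\nu_j$. The strict inequality follows, and it implies $y_i\in\mathring A_i$.

Call $x$ *aligned* if $x-y_i$ and $x-y_j$ are nonnegative multiples of one vector. At an aligned point, $|g_{ij}|=\|y_i-y_j\|$, so $\Gamma_{ij}$ contains no such point. The unit ball is smooth and strictly convex, so $g_{ij}$ is $C^1$ with nonzero gradient at every other point. Hence $\Gamma_{ij}$ is a $C^1$ hypersurface.

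For $x\in A_i$ and $x'\in[y_i,x)$,
$$g_{ij}(x')=\|x-y_i\|-\|x-x'\|-\|x'-y_j\|\le g_{ij}(x)\le a_i-a_j.$$
Equality in the first inequality forces $x'$ to be aligned. Therefore at least one of the two inequalities is strict. ∎

Let $\pi_m$ delete the $m$-th coordinate, and define
$$\Sigma=\sum_{i=1}^n\sum_{m=1}^d|\pi_m\mathring A_i|.$$
Write $I_m(z)=A\cap\pi_m^{-1}(z)$, and let $\mathbf n$ be the Euclidean unit normal to $B$. For Borel $f\ge0$, the area formula gives
$$\int_B f\,|\mathbf n_m|\,d\mathcal H^{d-1}=\int_{[0,1]^{d-1}}\ \sum_{x\in B\cap I_m(z)}f(x)\,dz.\tag{3.1}$$

**Lemma 3.2.** *We have $\Sigma/d-1\le\mathcal H^{d-1}(B)\le2\Sigma$.*

*Proof.* Let $k=k_m(z)$ be the number of strict interiors met by $I=I_m(z)$, so that $\sum_m\int k_m=\Sigma$. We show that, for almost every $z$,
$$k-1\le\#(B\cap I)\le2k.\tag{3.2}$$
The lemma then follows from (3.1), since $1\le\sum_m|\mathbf n_m|\le d$.

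Each component of $I\setminus B$ lies in one strict interior, which gives the lower bound.

For almost every $z$, the segment $I$ contains no target and meets every $\Gamma_{ij}$ transversally. Indeed, the area formula shows that the points of tangency project to a null set. Parametrize $I$ by $t=x_m$. Then
$$\|x-y_i\|=h_i\,\varphi\Big(\frac{t-t_i}{h_i}\Big),\qquad \varphi(\tau)=(1+|\tau|^p)^{1/p},$$
where $t_i=(y_i)_m$ and $h_i>0$. Since $\varphi'$ is strictly increasing, the derivative of $g_{ij}$ along $I$ vanishes exactly when $(t-t_i)/h_i=(t-t_j)/h_j$.

If this equation holds identically, transversality implies that $I$ misses $\Gamma_{ij}$. Otherwise it has at most one solution. In either case $I$ meets $\Gamma_{ij}$ at most twice.

List the indices of the components of $I\setminus B$ in order. Consecutive entries differ, because functions that tie at a point of $B\cap I$ have distinct derivatives there. There is no subsequence $i,j,i,j$, since that would require three points of $\Gamma_{ij}$. Such a sequence on $k$ symbols has length at most $2k-1$ [13]. Thus $B$ contains at most $2k-2$ interior points of $I$ and two endpoints, which proves (3.2). ∎

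**Corollary 3.3.** *We have*
$$\sum_i|A_i|^{1-1/d}-1\le\mathcal H^{d-1}(B)\le2dn.$$
*If $d=2$, then also*
$$\tfrac12\sum_i r_i-1\le\mathcal H^1(B)\le8\sum_i r_i.\tag{3.3}$$

*Proof.* The Loomis–Whitney inequality $|S|^{d-1}\le\prod_m|\pi_mS|$ gives $\sum_m|\pi_m\mathring A_i|\ge d|A_i|^{1-1/d}$. Each projection has measure at most one. In the plane, each projection has length at most $2r_i$. The two lengths sum to at least $r_i$, since $\mathring A_i$ contains a half-open segment of that length. Apply Lemma 3.2. ∎

### 3.2. Transport beside a long segment

From here through Section 3.4, **we dilate all lengths by $n^{1/d}$** and keep the same symbols. The domain becomes $Q=[0,n^{1/d}]^d$, and $|A_i|\ge\kappa^{-2}$ for every $i$.

The function $u=-F$ is $1$-Lipschitz for $\|\cdot\|$ on $\mathbb R^d$, and
$$u(x)-u(y_i)=\|x-y_i\|\qquad(x\in A_i).$$
Set $D(x)=\|x-y_i\|$ on $\mathring A_i$, and let
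$$J=\int_QD\,dx,\qquad V(L)=|\{x\in Q:D(x)>L\}|.$$
At least half of each cell lies outside a ball of radius $c$ about its target, so $J\ge cn$. Summing a geometric series at each point also gives
$$\sum_{k\in\mathbb Z}2^k\,V(\lambda2^k)\le2J/\lambda\qquad(\lambda>0).\tag{3.4}$$

**Definition 3.4.** A *needle of scale $\ell$* is a pair $(x_0,e)$ with $\|e\|=1$, $x_0\pm4\ell e\in Q$, and
$$u(x_0+4\ell e)-u(x_0-4\ell e)=8\ell.$$
Let $\xi$ be the gradient of the norm at $e$. Every point has a unique representation $x=x_0+t(x)e+z(x)$ with $z(x)\in\xi^\perp$. The needle's *tube of width $h$* is
$$T(x_0,e;h)=\{x:|t(x)|\le\ell,\ \|z(x)\|\le h\}.$$

The function $u$ increases at unit speed along a needle. Since $\xi\cdot e=1$ and $|\xi\cdot v|\le\|v\|$, the maps $t$ and $z$ are Lipschitz with constants $1$ and $2$.

Put $\beta=\min(p,2)$ and $\alpha=1-1/\beta$.

**Lemma 3.5.** *For each unit vector $e$, there is a strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(\lambda\phi)\ge\lambda^\beta\omega(\phi)$ for $\lambda\ge1$ and, for all $z\in\xi^\perp$,*
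$$\|e+z\|-1\le C\omega(\|z\|),\tag{3.5}$$
$$s-t\ge c\,s\,\omega(\|z\|/s)\qquad\text{whenever } s=\|te+z\|>0.\tag{3.6}$$
*The constants do not depend on $e$.*

*Proof.* For real $a$ and $b\neq0$,
$$|a+b|^p-|a|^p-p\,\mathrm{sgn}(a)|a|^{p-1}b\asymp b^2(|a|+|b|)^{p-2}.$$
This follows by compactness: both sides are positive and homogeneous of degree $p$, and their ratio tends to $p(p-1)/2$ as $b/a\to0$.

Apply it to each coordinate. Since $\xi_m=\mathrm{sgn}(e_m)|e_m|^{p-1}$ and $\xi\cdot z=0$, we obtain
$$\|e+z\|^p-1\asymp\sum_{m:\,z_m\ne0} z_m^2(|e_m|+|z_m|)^{p-2}.$$
On $\xi^\perp$, the right side depends only on $\|z\|$. This is clear for $p=2$. For $d=2$, it holds because $\xi^\perp$ is a line and the expression is even. Call the right side $\omega(\|z\|)$. The growth property holds term by term, and (3.5) follows because $\|e+z\|\ge1$.

In (3.6) we have $t\le s$. If $t\ge s/2$, then
$$ps^{p-1}(s-t)\ge s^p-t^p\ge ct^p\omega(\|z\|/t)\ge cs^p\omega(\|z\|/s).$$
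If $t<s/2$, use $\|z\|\le2s$ and $\omega(2)\le C$. ∎

**Lemma 3.6.** *There are constants $C_1$ and $\varepsilon\in(0,1]$, with $C_1\varepsilon^\alpha\le1$, for which the following holds in the coordinates of any needle of scale $\ell$. If $|t(x)|\le2\ell$ and*
$$|u(x)-u(y)|=\|x-y\|=s\le\varepsilon\ell,$$
*then $\|z(y)-z(x)\|\le C_1(s/\ell)^\alpha\|z(x)\|$.*

*Proof.* Assume $s>0$ and normalize $u(x_0)=0$. Comparison with the two ends of the needle gives
$$4\ell-\|(4\ell-t)e-z\|\le u(x_0+te+z)\le-4\ell+\|(4\ell+t)e+z\|.$$
For $|t|\le3\ell$, both $4\ell\pm t$ lie in $[\ell,7\ell]$. Hence (3.5) yields
$$|u(x_0+te+z)-t|\le C\ell\,\omega(\|z\|/\ell).\tag{3.7}$$
This applies at both $x$ and $y$.

Let $H=\max(\|z(x)\|,\|z(y)\|)$ and $\delta=\|z(x)-z(y)\|$. Orient the segment between $x$ and $y$ so that $u$ increases, and let $\Delta t$ be the change in $t$ along it. By (3.6) and (3.7),
$$c\,s\,\omega(\delta/s)\le s-\Delta t\le C\ell\,\omega(H/\ell).$$
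Thus, for a constant $C_0\ge1$,
$$\omega(\delta/s)\le\frac{C_0\ell}{s}\,\omega(H/\ell)\le\omega\big((C_0\ell/s)^{1/\beta}H/\ell\big).$$
It follows that $\delta\le C_0^{1/\beta}(s/\ell)^\alpha H$.

Take $C_1=2C_0^{1/\beta}$ and $\varepsilon=C_1^{-1/\alpha}$. Then $\delta\le H/2$, so $H\le2\|z(x)\|$, and the claim follows. ∎

We can now charge the tubes to mass that moves far. Put $\gamma=1/(1+\alpha(d-1))$, and note that $\gamma<1$.

**Theorem 3.7.** *There is a constant $\theta>0$ with the following property. Suppose $N=\ell h^{d-1}\ge1$, and let $U$ be a finite union of tubes of width $h$ about needles of scale $\ell$. Then*
$$|U\cap Q|\le2V(\theta\ell N^{-\gamma}).$$

*Proof.* Let $\theta\le\varepsilon$ and $L=\theta\ell N^{-\gamma}$. Consider a cell $A_i$ containing a point $x\in U$ with $\|x-y_i\|\le L$. Use the coordinates of a needle whose tube contains $x$. Then $|t(y_i)|\le2\ell$, and Lemma 3.6 gives $\|z(y_i)\|\le2h$.

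Apply that lemma again, starting at $y_i$. Every $x'\in A_i$ with $\|x'-y_i\|\le L$ satisfies
$$|t(x')-t(y_i)|\le L,\qquad\|z(x')-z(y_i)\|\le2C_1h(L/\ell)^\alpha.$$
Consequently,
$$|A_i\cap\{D\le L\}|\le CL\big(h(L/\ell)^\alpha\big)^{d-1}=CN(L/\ell)^{1/\gamma}=C\theta^{1/\gamma}.$$
Choose $\theta$ so that this is at most $\kappa^{-2}/2$. Then
$$|A_i\cap\{D\le L\}|\le|A_i\cap\{D>L\}|.$$
Summing over all such cells gives $|U\cap\{D\le L\}|\le V(L)$. The rest of $U\cap Q$ also has volume at most $V(L)$. ∎

### 3.3. Discretization of the needles

From now on, $\ell$ ranges over the powers of two in $[1,dn^{1/d}]$. For each $\ell$, define the widths
$$h_k=2^k\ell^{-1/(d-1)},\qquad0\le k\le k_*,$$
where $k_*$ is determined by $\ell/2<h_{k_*}\le\ell$. The number $N_k=\ell h_k^{d-1}=2^{k(d-1)}$ does not depend on $\ell$.

**Definition 3.8.** Fix $\ell$, and let $(x_0,e)$ be any pair with $x_0\in Q$ and $\|e\|=1$. Let $m$ be the first index maximizing $|e_m|$, and put $q=\lfloor(x_0)_m/\ell\rfloor$. The line $x_0+\mathbb Re$ crosses the hyperplanes $x_m=q\ell$ and $x_m=(q+1)\ell$. Let $\zeta\in\mathbb R^{2(d-1)}$ list the remaining coordinates of the two crossing points. The *label of level $k$* of the pair is
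$$(m,q,\lfloor\zeta/h_k\rfloor),$$
with the floor taken in each coordinate.

The collection of possible labels does not depend on the targets or the shifts.

**Lemma 3.9.** *For each $\ell$, the following hold.*

- *(a) A label of level $k<k_*$ determines the label of level $k+1$, called its parent. Each label has at most $b=4^{d-1}$ children.*
- *(b) There are at most $Cn\ell^d$ labels of level $0$, and at most $Cn\ell^{-d}$ of level $k_*$.*
- *(c) For each label $v$ of level $0$, there is a parallelepiped $G_v$ containing $\{x_0+te:|t|\le12\ell\}$ for every pair with that label. It satisfies $|G_v|\le C$, and its coordinate projections have measure at most $C\ell h_0^{d-2}$. No point lies in more than $C\ell^{2d}$ of these sets.*

*Proof.* Part (a) is the nesting of dyadic cubes.

The other coordinates of the line have slopes at most one in absolute value with respect to $x_m$. Choosing $q$, the first crossing, and then the second crossing, we find at most
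$$C\,(n^{1/d}/\ell)\,(n^{1/d}/h_k)^{d-1}(\ell/h_k)^{d-1}$$
labels of level $k$. This gives (b).

For (c), fix one line with label $v$. On the slab $|x_m-q\ell|\le13\ell$, any other such line differs from it by at most $27h_0$ in each remaining coordinate. Let $G_v$ be the set described by these inequalities. It is covered by $C\ell/h_0$ cubes of side $h_0$, which bounds its volume and projections.

If $G_v$ contains a given point, there are at most $C$ choices of $(m,q)$, and each coordinate of $\zeta$ is confined to an interval of length $C\ell$. This leaves at most $C(\ell/h_0)^{2(d-1)}=C\ell^{2d}$ labels. ∎

Let $\mathcal F_k(\ell)$ be the set of level-$k$ labels of needles of scale $\ell$.

**Lemma 3.10.** *We have*
$$\sum_\ell\ell\sum_{k=0}^{k_*}\#\mathcal F_k(\ell)\le CJ.$$

*Proof.* Fix $\ell$ and $k$, and write $h=h_k$. Choose one needle for each label in $\mathcal F_k(\ell)$, and take its tube of width $h$.

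Each tube contains the balls of radius $h/2$ centered at $x_0+te$ for $|t|\le\ell/2$. At least $\ell/h$ of these have disjoint interiors. Their centers lie in $Q$ and $h\le dn^{1/d}$, so a fixed fraction of each ball lies in $Q$. Thus each tube meets $Q$ in volume at least $cN_k$.

Next we bound the overlap. Suppose the tubes of $(x_0,e)$ and $(x_0',e')$ both contain $x$. There is a point $x'=x_0'+t'e'$, with $|t'|\le\ell$, within distance $h$ of $x$. In the coordinates of the first needle,
$$|t(x')|\le2\ell,\qquad\|z(x')\|\le3h.$$
Apply Lemma 3.6 to $x'$ and $x'+\varepsilon\ell e'$, which both lie on the second needle. Since $z$ is affine,
$$\|z(x'+\tau e')\|\le3h\Big(1+\frac{|\tau|}{\varepsilon\ell}\Big)\qquad(\tau\in\mathbb R).$$

Suppose the two needles have the same $(m,q)$. The two crossing points of the second line have $|\tau|\le C\ell$, so they lie within $Ch$ of the first line. Because $|e_m|\ge1/d$, the vectors $\zeta$ and $\zeta'$ differ by at most $Ch$. Only $C$ values of $(m,q)$ are possible for tubes containing $x$. Hence at most $C$ of the chosen tubes contain $x$.

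Theorem 3.7 now gives
$$\#\mathcal F_k(\ell)\le CN_k^{-1}V(\theta\ell N_k^{-\gamma}).$$
Multiply by $\ell$ and sum, first over $\ell$ using (3.4), and then over $k$. The total is at most $CJ\sum_{k\ge0}N_k^{\gamma-1}\le CJ$. ∎

### 3.4. Counting random targets

We now assume Condition 4. Let $K(S)$ be the number of targets in $S$. In the dilated units, independence gives
$$\mathbb E\exp K(S)\le\prod_i\big(1+2\,\mathbb P(y_i\in S)\big)\le\exp(2\kappa|S|).\tag{3.8}$$

The needles depend on the targets, so we need a bound for all possible families of labels at once. A *forest* of scale $\ell$ is a set $\mathcal G$ of labels, of any levels, that is closed under taking parents. Let $G(\mathcal G)$ be the union of the sets $G_v$ over its labels of level $0$.

**Lemma 3.11.** *With probability at least $1-C\exp(-\sqrt n/2)$, every forest of every scale $\ell$ satisfies*
$$K(G(\mathcal G))\le C\,\#\mathcal G+Cn\ell^{-d}+n^{1-1/d}.$$

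*Proof.* Fix $\ell$, and give a set of $j$ labels the weight $2^{-bj}$. For any label, the total weight of the subtrees rooted there, including the empty subtree, is at most $2$. This is clear at level $0$. It follows at higher levels by induction, since $1+2^{-b}2^b=2$. By Lemma 3.9(b),
$$\sum_{\mathcal G}2^{-b\,\#\mathcal G}\le2^{Cn\ell^{-d}}.$$
Also $|G(\mathcal G)|\le C\,\#\mathcal G$. For a sufficiently large constant $C_2$, (3.8) therefore gives
$$\mathbb E\sum_{\mathcal G}\exp\big(K(G(\mathcal G))-C_2\,\#\mathcal G\big)\le2^{Cn\ell^{-d}}.$$
By Markov's inequality, the claimed bound fails at this scale with probability at most $\exp(-n^{1-1/d})$. There are at most $C\log n$ scales. ∎

For $d\ge3$, we also need to count a target once for every $G_v$ that contains it. Define
$$M_\ell=\lceil(6d+8)\log\ell\rceil,\qquad Z_\ell=\sum_v\big(K(G_v)-M_\ell\big)_+,$$
where the sum runs over all labels of scale $\ell$ and level $0$.

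**Lemma 3.12.** *With probability at least $1-C/n$, we have $\sum_\ell\ell Z_\ell\le Cn$.*

*Proof.* Let $Y_\ell=\sum_vK(G_v)\mathbf 1\{K(G_v)>M_\ell\}$. By (3.8) and Lemma 3.9,
$$\mathbb EZ_\ell\le\mathbb EY_\ell\le Cn\ell^d\exp(-M_\ell/2)\le Cn\ell^{-2d-4}.$$
Let $Z_\ell^{(i)}$ be computed with $y_i$ omitted. Then $Z_\ell-Z_\ell^{(i)}$ counts the labels $v$ with $y_i\in G_v$ and $K(G_v)>M_\ell$. Each such difference is at most $C\ell^{2d}$, and their sum over $i$ is $Y_\ell$. The Efron–Stein inequality [15, Theorem 3.1] gives
$$\operatorname{Var}Z_\ell\le\sum_i\mathbb E\big(Z_\ell-Z_\ell^{(i)}\big)^2\le C\ell^{2d}\,\mathbb EY_\ell\le Cn\ell^{-4}.$$
Thus $\sum_\ell\ell Z_\ell$ has mean at most $Cn$ and standard deviation at most $C\sqrt n$. Apply Chebyshev's inequality. ∎

### 3.5. Bounds for the radii and the area

We state the main result in the original units.

**Theorem 3.13.** *Assume Conditions 3 and 4. There is an event of probability at least $1-C/n$, determined by the targets alone, on which*
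$$\frac{W_1}{\kappa}\le\frac1n\sum_{i=1}^nr_i\le CW_1\qquad\text{and}\qquad\mathcal H^{d-1}(B)\le Cn^{2/d}W_1$$
*for all $\mu$ and all masses satisfying Conditions 1 and 2. If $d=2$, the event has probability at least $1-C\exp(-\sqrt n/2)$, and on it*
$$\frac{nW_1}{2\kappa}-1\le\mathcal H^1(B)\le CnW_1.$$

*Proof.* The lower bounds follow from $W_1\le\sum_i\nu_ir_i$ and (3.3).

For the upper bounds, take the event of Lemma 3.11, intersected with that of Lemma 3.12 if $d\ge3$. We compute $r_i$ and $\Sigma$ in dilated units, and use $J\le\kappa n^{1+1/d}W_1$ to convert back.

Suppose $x\in A_i$ and $8\ell\le\|x-y_i\|<16\ell$. With $e=(x-y_i)/\|x-y_i\|$, the pair $(y_i+4\ell e,e)$ is a needle of scale $\ell$. Hence
$$x,y_i\in G_v\quad\text{for some }v\in\mathcal F_0(\ell).\tag{3.9}$$

*The radii.* The sets $\mathcal F_k(\ell)$, $0\le k\le k_*$, together form a forest. By (3.9) and Lemma 3.11,
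$$\#\{i:8\ell\le r_i<16\ell\}\le C\sum_k\#\mathcal F_k(\ell)+Cn\ell^{-d}+n^{1-1/d}.$$
Multiply by $16\ell$ and sum. The radii below $8$ contribute at most $8n$. Since $\sum_\ell\ell^{1-d}\le2$ and $\sum_\ell\ell\le Cn^{1/d}$, Lemma 3.10 gives
$$\sum_ir_i\le CJ+Cn\le CJ.$$
In the original units this reads $\sum_ir_i\le CnW_1$. With (3.3), it completes the planar case.

*The area for $d\ge3$.* By (3.9), the cell $A_i$ is covered by a ball of radius $8$ and those sets $G_v$, with $v\in\mathcal F_0(\ell)$ for some $\ell$, that contain $y_i$. Lemma 3.9(c) gives
$$\begin{aligned}
\Sigma&\le Cn+C\sum_\ell\ell\,h_0^{d-2}\sum_{v\in\mathcal F_0(\ell)}K(G_v)\\
&\le Cn+C\sum_\ell\ell\,h_0^{d-2}\big(M_\ell\,\#\mathcal F_0(\ell)+Z_\ell\big).
\end{aligned}$$
Here $h_0^{d-2}=\ell^{-(d-2)/(d-1)}\le1$, and $h_0^{d-2}M_\ell\le C$ because $d\ge3$. Lemmas 3.10 and 3.12 give $\Sigma\le CJ$.

Undoing the dilation divides $\Sigma$ by $n^{1-1/d}$, which gives $\Sigma\le Cn^{2/d}W_1$. Lemma 3.2 completes the proof. ∎

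**Remark 1.** The targets need not be identically distributed. For example, place one uniform target in each of $n$ congruent subsquares. Then $W_1\le Cn^{-1/2}$, so the boundary length has order $\sqrt n$ with high probability.

## 4. Scaling behavior

### 4.1. The uniform problem

**Theorem 4.1.** *For the uniform problem under Condition 3,*
$$\mathbb E\,\mathcal H^{d-1}(B)\asymp\begin{cases}\sqrt{n\log n},&d=2,\\ n^{1/d},&d\ge3,\end{cases}
\qquad
\mathbb E\,r_1\asymp\begin{cases}\sqrt{(\log n)/n},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
*The quantities $\mathcal H^{d-1}(B)$ and $\frac1n\sum_ir_i$ also have these respective orders with probability tending to one.*

*Proof.* We always have $\mathcal H^{d-1}(B)\le2dn$ and $r_i\le d$. The exceptional event in Theorem 3.13 therefore contributes at most $C$ to the expected area and $C/n$ to the expected radius. The upper bounds follow from (1.1) and exchangeability of the targets.

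The lower bounds in Theorem 3.13 hold for every configuration, and Corollary 3.3 gives $\mathcal H^{d-1}(B)\ge n^{1/d}-1$. Together with (1.1), these give the lower bounds in expectation.

Moving one target changes $W_1$ by at most $d/n$. By the Efron–Stein inequality,
$$\operatorname{Var}W_1\le C/n=o\big((\mathbb EW_1)^2\big).$$
Thus $W_1/\mathbb EW_1\to1$ in probability, which proves the last assertion. ∎

### 4.2. Boxes retained by the boundary method

Divide $A$ into boxes of width $1/W$. Send each box to the target of a cell containing its center. Let $R_W$ count the boxes that touch $\partial A$ or touch a box with a different destination. This is the retention rule of [1], applied to the exact partition.

**Theorem 4.2.** *Under Conditions 1–3,*
$$\frac{\mathcal H^{d-1}(B)}{2d}\le\liminf_{W\to\infty}\frac{R_W}{W^{d-1}}\le\limsup_{W\to\infty}\frac{R_W}{W^{d-1}}\le3\sqrt d\,\mathcal H^{d-1}(B)+2d.$$

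*Proof.* In a row of boxes in direction $m$, the last box with any given destination is counted by $R_W$. Since $\mathring A_i$ is relatively open, at least $(|\pi_m\mathring A_i|-o(1))W^{d-1}$ rows have a center in it. Sum over $i$, average over $m$, and use $\Sigma\ge\mathcal H^{d-1}(B)/2$.

For the upper bound, at most $2dW^{d-1}$ boxes touch $\partial A$. If two touching boxes have different destinations, the segment between their centers meets $B$. Both boxes then lie within Euclidean distance $\rho=3\sqrt d/(2W)$ of $B$.

The set $B$ is a finite union of compact subsets of $C^1$ hypersurfaces. Its $\rho$-neighborhood therefore has volume $2\rho\,\mathcal H^{d-1}(B)+o(\rho)$ [16, 3.2.39]. Divide by the volume $W^{-d}$ of a box. ∎

**Remark 2.** Let $W\to\infty$ first and then $n\to\infty$. In the uniform Euclidean problem, the box count has order $W^{d-1}n^{1/d}$ for $d\ge3$, as anticipated in [1]. In the plane it has order $W\sqrt{n\log n}$, so no bound $CW\sqrt n$ holds uniformly in $W$ and $n$. The planar data tabulated in [1, §4.5.2] cover $128\le n\le192$, a range over which $\sqrt{\log n}$ changes by about four percent. Our statement concerns the retained boxes, and does not include the working memory of the discrete solver.

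### 4.3. The squared 2-norm

The squared cost also has a logarithm in its planar displacement, since every transport map has mean displacement at least $W_1$. Its boundary area has no such factor.

**Theorem 4.3.** *Assume Conditions 1, 2 and 4, and define the optimal cells using the cost $\|x-y\|_2^2$. Then $\mathcal H^{d-1}(B)\le Cn^{1/d}$, both in expectation and with probability at least $1-1/n$. In the uniform problem, $\mathcal H^{d-1}(B)\ge n^{1/d}-1$.*

*Proof.* The cells are convex polytopes of positive volume. The proofs of the lower bound in Lemma 3.2 and the first lower bound in Corollary 3.3 apply unchanged.

On a facet between $A_i$ and $A_j$, the vector $y_j-y_i$ is normal and points into $A_j$. Put $\delta=\|y_j-y_i\|_2$ there. Almost every segment $I_m(z)$ crosses some number $k$ of facets and visits distinct cells $i_0,\dots,i_k$.

At each crossing, the $m$-th coordinate of the target increases by $\delta|\mathbf n_m|$. These increments sum to at most one, so (3.1) gives $\int_B\delta\,\mathbf n_m^2\le1$. Hence $\int_B\delta\le d$. If $s_m(z)$ is the Euclidean length of the path $y_{i_0},\dots,y_{i_k}$, then
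$$\int s_m(z)\,dz=\int_B\delta\,|\mathbf n_m|\,d\mathcal H^{d-1}\le d.\tag{4.1}$$

By Condition 4, there is a constant $\lambda$ such that, for every fixed $y$,
$$\sum_i\mathbb E\exp(-\lambda n^{1/d}\|y_i-y\|_2)\le\exp(-2).$$
Let $Z$ be the sum of $\exp(k-\lambda n^{1/d}s)$ over all paths through distinct targets, where $k\ge0$ is the number of edges and $s$ is the length. Integrating out the last vertex repeatedly gives
$$\mathbb EZ\le n\sum_{k\ge0}\exp(-k)\le2n.$$
Every such path satisfies $k\le\lambda n^{1/d}s+\log Z$. By (3.1) and (4.1),
$$\mathcal H^{d-1}(B)\le d^2\lambda n^{1/d}+d\log Z.$$
Finally, $\mathbb E\log Z\le\log(2n)$ and $\mathbb P(Z>2n^2)\le1/n$. ∎

### 4.4. Nonrandom targets

Condition 4 cannot be dropped from Theorem 3.13, because a carefully arranged cluster can send many spikes through one tube.

**Example 4.4.** Let $d=p=2$ and let $\mu$ be uniform. We construct problems satisfying Conditions 1–3 with $\kappa=2$ for which $\mathcal H^1(B)/(nW_1)$ is arbitrarily large.

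*Step 1: one cell with a spike.* Fix $0<\rho<1/4$, and put $y_0=(1/2,1/2)$ and $x_*=(3/4,1/2)$. Let $S$ be the union of $[y_0,x_*]$ and the closed disk of radius $\rho$ about $y_0$. Define
$$f_+(x)=\|x-y_0\|,\qquad f_-(x)=\max_{q\in S}\big(\|q-y_0\|-\|x-q\|\big),\qquad f=\frac{f_++f_-}{2}.$$
These functions are $1$-Lipschitz and agree on $S$. We claim that
$$f(x)-f(y)=\|x-y\|>0\quad\Longrightarrow\quad x,y\in S.\tag{4.2}$$
Indeed, the same equality must hold for $f_+$ and $f_-$. The first gives $y\in[y_0,x)$. If $q$ attains the maximum in $f_-(x)$, the second gives $\|y-q\|\ge\|y-x\|+\|x-q\|$. Thus $x,y\in[y_0,q]\subseteq S$.

Choose a finite $\delta$-net $y_1,y_2,\dots$ of $A\setminus S$, lying in $\operatorname{int}A\setminus S$. Use the shifts $a_j=-f(y_j)$ for $j\ge0$, without prescribing masses. Then $f\le-F\le f+2\delta$ on $A$, and $-F=f$ on $S$. By (4.2), each target lies in its own strict interior, and $S\subseteq\mathring A_0$.

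For $x\notin S$, any limit point of its targets as $\delta\to0$ must equal $x$, again by (4.2). By dominated convergence, the cost of the partition tends to $\int_S\|x-y_0\|\,dx=2\pi\rho^3/3$. Fix $\delta$ so that the cost is less than $3\rho^3$.

*Step 2: splitting the targets.* For large $n$, choose positive integers $k_j$ with sum $n$ and $k_j/n\to|A_j|$. Put
$$e_j(x)=\frac{x-y_j}{\|x-y_j\|},\qquad\eta_j(x)=e_j(x)-e_j(x_*).$$
The vectors $\eta_j(x)$ lie in a half-plane, and their direction has no atoms when $x$ is uniform in $A_j$. Divide that half-plane into $k_j$ consecutive sectors of equal probability.

Choose vectors $b_{j1},\dots,b_{jk_j}$ so that $b_{j,l+1}-b_{jl}$ is the unit normal pointing from sector $l$ into sector $l+1$. Inside sector $l$, the product $b_{jl}\cdot\eta$ is then the unique largest.

Replace $y_j$ by the targets $y_{jl}=y_j+\tau b_{jl}$, with shifts
$$a_{jl}=a_j+\|x_*-y_{jl}\|-\|x_*-y_j\|.$$
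As $\tau\to0^+$, for $x\ne y_j$,
$$a_{jl}-\|x-y_{jl}\|=a_j-\|x-y_j\|+\tau\,b_{jl}\cdot\eta_j(x)+o(\tau).$$
Hence the new cell areas tend to $|A_j|/k_j$, and the cost tends to that of Step 1. For $n$ large and then $\tau$ small, these areas lie in $[1/(2n),2/n]$. Take them as the masses. The new partition is optimal, and $W_1\le3\rho^3$.

By the choice of shifts, all $k_0\ge3\rho^2n$ cells obtained from $A_0$ contain $x_*$, so each has radius at least $1/5$. For large $n$, (3.3) gives
$$\mathcal H^1(B)\ge\frac{3\rho^2n}{10}-1\ge\frac{\rho^2n}{4}\ge\frac{nW_1}{12\rho}.$$
Since $\rho$ is arbitrary, the ratio is unbounded.

## 5. Conclusions and future work

For random targets, the Wasserstein distance controls both the mean radius of the cells and the area of their interfaces. In the plane, for every $p$-norm with $p\in(1,\infty)$, the interface length is comparable to $nW_1$ and so inherits the logarithm of random matching. For the Euclidean cost in higher dimensions, the area is within a constant factor of the isoperimetric minimum.

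Several questions remain open. We have not treated $p\ne2$ for $d\ge3$, where the natural tubes have unequal widths in different directions. We do not know whether $\mathcal H^1(B)/(nW_1)$ converges in the uniform planar problem. It would also be useful to count the retained boxes when $W$ grows slowly with $n$, so that the grid does not resolve the thinnest cells.
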